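\documentclass[12pt]{article}

\usepackage{amssymb,amsfonts,amsmath}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\eps}{\varepsilon}
\newcommand{\I}{\mathbf{I}}
\newcommand{\Pow}{\mathrm{Pow}}

\begin{document}

\title{Testing for replicability with the power of a joint analysis when only some features can be followed up}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When a primary study examines $m$ features and only $k$ can be followed up, the standard procedures for directional replicability adjust the primary $p$-values for order $m$ tests, and can be far less powerful than a joint analysis of the two studies. We determine the best power of any design and analysis that controls the false discovery rate on replicability claims under arbitrary dependence within the studies. With $s$ signals, the largest usable primary $p$-value is, up to logarithmic factors, $s/m$ if only promising features are followed up, $\sqrt{ks}/m$ for the best non-randomized single-round design, and $k/m$ if about $k/s$ of the followed-up features are drawn at random. In the last case, for Gaussian statistics, replicability analysis has the same limiting power as the best joint analysis. We give $r$-values that attain these limits and are valid in finite samples for every selection rule.
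\end{abstract}

\section{Introduction}

A primary study examines $m$ features, and at most $k$ of them can be measured again in an independent follow-up study. The goal is to find the features that have an effect in the same direction in both studies. We ask which features should be followed up, and how much power a claim of replicability has to cost.

Procedures for this setting were given in \cite{BH13} and in \cite{HBB14}, where the $r$-value was introduced. Heller, Bogomolov, Benjamini and Sofer \cite{HBBS15} proved that they control the directional false discovery rate (FDR) and family-wise error rate (FWER) when the primary study chooses the direction of testing. These procedures adjust the primary $p$-values for order $m$ tests. The constant can be improved by guessing a lower bound $l_{00}$ on the fraction of features that are null in both studies, a fraction that \cite{HBB14,HBBS15} regard as impossible to estimate in this design. A feature therefore has to be nearly a discovery of the primary study alone. A joint analysis, which pools the two studies, has no such requirement, and it is recommended for its power in two-stage genome-wide association studies \cite{Skol06}. It does not establish replicability, however, since a strong effect in one study is enough for a discovery.

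We show that the loss of power comes from following up only promising features. The adjustment for $m$ tests guards against the possibility that a great many features have an effect in the follow-up study only, and that some of them were selected by luck. Under arbitrary dependence the promising features cannot rule this out, but $N$ features drawn at random can. If a selected feature has a smaller follow-up $p$-value than all $N$ of them, then only about $m/N$ features could have done as well, and $m/N$ replaces $m$.

Our main result, Theorem \ref{thm-power}, gives matching upper and lower bounds on power. Suppose that about $s$ features have an effect in both studies. If a fraction $1/s$ of the budget is spent at random, replicability analysis matches the best joint analysis, up to logarithmic factors in the $p$-value thresholds. These factors do not affect the limiting power for Gaussian statistics. If only promising features are followed up, no analysis can remove the adjustment for $m$ tests, and the optimal power can tend to zero while that of the randomized design tends to one. A non-randomized choice of features, however elaborate, can close half of this gap on the logarithmic scale, and no more. For FWER control, the smallest possible adjustment of the primary $p$-values is of order $m/k$.

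When every feature is measured in every study, it is known that each study can screen or weight the hypotheses of the other; see \cite{BH18,ZSR18}, and \cite{Wang22,TL25} for more studies. We use this idea, with the random features standing in for the unmeasured ones. We also use $p$-value weighting \cite{GRW06}, the rank argument of conformal prediction \cite{VGS05}, and the harmonic correction of \cite{BY01}. The sharp power boundary for a single study was found in \cite{ACR}. As far as we know, the use of random features for replicability and the optimality bounds over follow-up designs are new.

\section{Notation}\label{notation}

As in \cite{HBBS15}, let $H_{ij}\in\{-1,0,1\}$ be the sign of the effect of feature $j\in\{1,\ldots,m\}$ in study $i\in\{1,2\}$. Let $p_{ij}^{(1)}$ and $p_{ij}^{(-1)}=1-p_{ij}^{(1)}$ be the right- and left-sided $p$-values, and let $P_i$ be the vector of $p$-values of study $i$. A \emph{configuration} is a choice of the signs $H_{ij}$ and of a distribution under which $P_1$ and $P_2$ are independent and
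\begin{equation}\label{valid}
\Pr(p_{ij}^{(d)}\le x)\le x\quad\text{for all } x\ge0, \text{ whenever } H_{ij}\ne d .
\end{equation}
The dependence within each study is arbitrary.

Let $d_j$ and $\tilde d_j$ be the directions with the smaller $p$-value in the primary and in the follow-up study, with ties resolved to the right. Put
$$p'_{1j}=p_{1j}^{(d_j)},\qquad p'_{2j}=p_{2j}^{(d_j)},\qquad \tilde p_{2j}=p_{2j}^{(\tilde d_j)} .$$

A \emph{procedure with budget $k<m$} sees $P_1$, follows up at most $k$ features by reading their entries of $P_2$, and makes at most one directional replicability claim on each feature followed up. Unless stated otherwise it may randomize, and it may choose each feature in the light of the follow-up $p$-values already read. A claim on feature $j$ in direction $d$ is true if $H_{1j}=H_{2j}=d$. With $R$ claims, of which $S$ are true,
$$FDR=E\left(\frac{R-S}{R\vee1}\right),\qquad FWER=\Pr(R-S>0),$$
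where $R\vee 1=\max(R,1)$. We write $h_k=\sum_{i=1}^k1/i$. The letter $C$ denotes an absolute constant, whose value may change.

\begin{remark}
For a feature that is not followed up, the entry of $P_2$ is the $p$-value that would have been obtained had it been measured on the follow-up sample. No procedure has access to it.
\end{remark}

\section{FDR replicability from follow-up with controls}

Let $\mathcal R_1$ be the set of features selected from the primary study. Each $j\in\mathcal R_1$ is compared with other followed-up features, called its \emph{controls}, and a number $M$ takes the place of $m$. We consider three designs.
\begin{description}
\item[Design A.] Select at most $k-N$ features by any rule based on the primary study, where $0\le N<k$. Follow up also $J_1,\ldots,J_N$, drawn uniformly with replacement from $\{1,\ldots,m\}$, independently of the data. This list, with repetitions, gives the controls of every feature. Put $M=m/(N+1)$.
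\item[Design B.] Partition the features in advance into $M=\lceil m/n\rceil$ blocks of size at most $n\le k$. Select at most $k/n$ features by any rule based on the primary study, and follow up their entire blocks. The controls of $j$ are the other members of its block.
\item[Design C.] Select the $k$ features with the smallest $p'_{1j}$. The controls of $j$ are the other selected features, and $1/M$ is the $(k+1)$th smallest $p'_{1j}$.
\end{description}
Design A is the one we recommend. Design B will turn out to be optimal without randomization. Design C rescales the primary $p$-values by the selection threshold, as in \cite{ZSS19,TL25}, and is included to show what changes under independence.

\subsection{Computation of $r$-values for FDR-replicability}\label{subsec-comp}

\begin{enumerate}
\item Data input: $M$, the pairs $(p'_{1j},p'_{2j})$ for $j\in\mathcal R_1$, and $\tilde p_{2l}$ for all features $l$ followed up.
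\item Parameters input:
\begin{enumerate}
\item $c_2\in(0,1)$, with default $c_2=1/2$.
\item Non-increasing, non-negative weights $a_1,\ldots,a_k$ and $b_1,\ldots,b_k$, each with sum at most one. The $a_i$ are fixed, and the $b_i$ may depend on the primary study. The default is $a_i=b_i=1/(ih_k)$.
\end{enumerate}
\item For each $j\in\mathcal R_1$:
\begin{enumerate}
\item Compute the ranks
$$\rho_{1j}=\#\{l\in\mathcal R_1:p'_{1l}\le p'_{1j}\},\quad
\rho_{2j}=1+\#\{\text{controls $l$ of $j$}:\tilde p_{2l}\le\tilde p_{2j}\}.$$
\item Put $e_j=\infty$ if $p'_{2j}\ge1/2$ or $a_{\rho_{2j}}b_{\rho_{1j}}=0$. Otherwise put
$$e_j=\max\left(\frac{Mp'_{1j}}{(1-c_2)\,a_{\rho_{2j}}},\ \frac{p'_{2j}}{c_2\,b_{\rho_{1j}}}\right).$$
\end{enumerate}
\item The FDR $r$-value of $j\in\mathcal R_1$ is the smaller of one and
$$\min_{\{l\in\mathcal R_1:\,e_l\ge e_j\}}\ \frac{h_k\,e_l}{\#\{i\in\mathcal R_1:e_i\le e_l\}}.$$
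\end{enumerate}

\subsection{The level $q$ directional FDR replicability procedure}\label{subsec-proc}

For $q\in(0,1)$, declare each $j\in\mathcal R_1$ with $r$-value at most $q$ as replicated in direction $d_j$. Equivalently, let $R$ be the largest $r$ such that at least $r$ features have $e_j\le qr/h_k$, and declare the $R$ features with $e_j\le qR/h_k$.

\begin{theorem}\label{thm-valid}
This procedure controls the directional FDR at level $q$ in each of the following cases.
\begin{enumerate}
\item Design A, in every configuration.
\item Design B, in every configuration.
\item Design C, in every configuration in which the primary $p$-values are independent and continuous, and $p_{1j}^{(d)}$ has a convex distribution function on $[0,1]$ whenever $H_{1j}\neq d$.
\end{enumerate}
\end{theorem}

The proof is in Appendix \ref{app-valid}. As in \cite{HBBS15}, no factor of two is paid for the unknown direction. Items 1 and 2 do not need the guess $l_{00}$, a stable selection rule, or positive dependence in the follow-up study.

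\section{Optimal power under FDR control}

\subsection{Upper and lower bounds}

We measure power in a mixture model in which every signal is present in both studies, the case for which joint analysis is intended. Let $s\geq1$ be an integer and $\pi=s/m$. The features are independent. Feature $j$ receives, independently, a uniform sign $\sigma_j\in\{-1,1\}$, an effect size $\xi_j$ from an arbitrary common distribution, and the label \emph{signal} with probability $\pi$. Signals have $H_{1j}=H_{2j}=\sigma_j$, and the other features have $H_{1j}=H_{2j}=0$. Given these variables,
$$u_j=p_{1j}^{(\sigma_j)}\quad\text{and}\quad v_j=p_{2j}^{(\sigma_j)}$$
are independent. They are uniform for a non-signal, and have non-increasing densities $g_1(\cdot|\xi_j)$ and $g_2(\cdot|\xi_j)$ for a signal. The \emph{power} of a procedure is $E(S)/s$. Define
$$\Pi(\kappa,\lambda)=\Pr\left(u_j\le\frac{\lambda\kappa}{m},\ \ u_jv_j\le\frac{\lambda s}{m},\ \ v_j\le\lambda\ \Big|\ j\text{ is a signal}\right).$$
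Here $\kappa/m$ is the largest usable primary $p$-value, the second condition asks for enough pooled evidence, and $\lambda$ is a slack factor.

\begin{theorem}\label{thm-power}
Let $0<\eps\le1/4$ and $16s\le k\le\eps^2m$. Let $\Pow^*$ be the supremum of the power over one of the following classes of procedures with budget $k$.
\begin{enumerate}
\item Joint analyses, for which the only requirement is that, in the mixture model, the expected fraction of non-signals among the claims is at most $q$. Put $\kappa=k$.
\item Procedures with $FDR\le q$ in every configuration that follow up at most $N$ features whose two-sided primary $p$-value exceeds $1/2$, where $0\le N\le k/2$. Put $\kappa=\min\{k,(N+1)s\}$.
\item Procedures with $FDR\le q$ in every configuration for which the set followed up is a non-random function of $P_1$. Put $\kappa=\sqrt{ks}$.
\item Procedures that follow up the $k$ features with the smallest $p'_{1j}$ and have $FDR\le q$ in the configurations of item 3 of Theorem \ref{thm-valid}. Put $\kappa=k$.
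\end{enumerate}
Then
$$\Pi\left(\kappa,\frac{\eps^2q}{h_k^2}\right)-C(\eps+s^{-1/2})\ \le\ \Pow^*\ \le\ \Pi(\kappa,\eps^{-4})+2q+C(\eps+s^{-1/2}).$$
The lower bound is attained by the procedure of Section \ref{subsec-proc} with its default parameters, using Design A in item 2, Design B with $n=\lfloor\sqrt{k/s}\rfloor$ in item 3, and Design C in items 1 and 4.
\end{theorem}

The proof is in Appendix \ref{app-power}. The upper bounds hold even for procedures that know the mixture model. A term of order $q$ must appear in them, because a procedure may claim everything it followed up with probability $q$, and nothing otherwise.

By items 1 and 2, about $k/s$ random controls give replicability analysis the same $\kappa$ as joint analysis. The value of $s$ need not be known: $N=\lfloor k/2\rfloor$ works for every $s\ge2$. With $N=0$ we have $\kappa=s$, which is the order of the threshold in \cite{HBB14,HBBS15}. Comparing this with item 4 shows that, when only promising features are followed up, protection against arbitrary dependence costs a factor of about $k/s$. This can be a power of $m$, whereas the known corrections for dependence are logarithmic.

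\begin{remark}\label{rem-l00}
Fix $l_{00}<1$. The upper bound in item 2 still holds, with $C$ depending on $l_{00}$, if FDR control is required only when the follow-up $p$-values are independent and a fraction at least $l_{00}$ of the features is null in both studies. The dependence used to prove items 2 and 3 is not local, and we make no such claim under assumptions that limit the range of dependence.
\end{remark}

\subsection{Gaussian test statistics}

For Gaussian statistics the slack factors disappear in the limit.

\begin{corollary}\label{cor}
Suppose that a signal has test statistic $N(\sigma_j\mu_i,1)$ in study $i$, with $\mu_i/\sqrt{\log m}$ bounded away from $0$ and $\infty$. Let $s\to\infty$, $k\ge16s$, $k/m\to0$ and $\log(1/q)=o(\sqrt{\log m})$. For independent $X_i\sim N(\mu_i,1)$, put
$$\Psi(\kappa)=\Pr\left(X_1\ge\sqrt{2\log\frac m\kappa},\ \ \frac{\mu_1X_1+\mu_2X_2}{\sqrt{\mu_1^2+\mu_2^2}}\ge\sqrt{2\log\frac ms}\right).$$
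In each item of Theorem \ref{thm-power}, the stated procedure has power at least $\Psi(\kappa)-o(1)$, and $\Pow^*\le\Psi(\kappa)+2q+o(1)$. In particular, $\Pow^*=\Psi(\kappa)+o(1)$ if $q\to0$.
\end{corollary}

The proof is in Appendix \ref{app-cor}. For example, let $s\sim m^{1-\beta}$ and $k\sim m^{1-\gamma}$ with $0<\gamma<\beta<1$. Let $\mu_i^2=2\tau_i\log m$ with $\tau_i>0$ and $\tau_1+\tau_2>\beta$, and let $q\to0$ slowly. The optimal power tends to one or to zero according as $\tau_1$ is above or below
$$\begin{array}{cl}
\beta&\text{if only promising features are followed up (item 2, $N=0$),}\\
(\beta+\gamma)/2&\text{for non-randomized designs (item 3),}\\
\gamma&\text{with $k/s$ random controls, and also for joint analysis.}
\end{array}$$
Since $\tau_1$ is proportional to the sample size of the primary study, spending a vanishing fraction of the budget at random multiplies the required primary sample size by $\gamma/\beta$, provided that $\tau_2\geq\beta-\gamma$.

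\subsection{Replicability of the discoveries of a given joint analysis}

The factor $h_k^2$ in Theorem \ref{thm-power} pays for adapting to unknown effect sizes and an unknown number of signals, and it is not small at realistic $k$. If the rejection region is fixed in advance, a factor of two suffices.

Let $\Omega\subset[0,1/2)^2$ be a fixed Borel set of area $|\Omega|>0$ which contains, with each point, all coordinatewise smaller points. Put $\omega_1(v)=\sup\{u:(u,v)\in\Omega\}$ and $\omega_2(u)=\sup\{v:(u,v)\in\Omega\}$, with $\sup\emptyset=0$. A joint analysis with this region reports
$$\mathcal J=\{j\in\mathcal R_1:(p'_{1j},p'_{2j})\in\Omega\},$$
and its usual FDR estimate is $2m|\Omega|/|\mathcal J|$. In Design A, compute
$$D_1=\frac m{N+1}\Big(\omega_1(0)+\sum_{l=1}^N\omega_1(\tilde p_{2J_l})\Big),\qquad D_2=\sum_{j\in\mathcal R_1}\omega_2(p'_{1j}).$$

\begin{theorem}\label{thm-fixed}
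Declare every $j\in\mathcal J$ as replicated in direction $d_j$ if $2\max(D_1,D_2)\le q|\mathcal J|$, and make no claim otherwise. This procedure has $FDR\le q$ in every configuration. In the mixture model, if
$$\Big(s+\frac m{N+1}\Big)\omega_1(0)+s\,\omega_2(0)=o(m|\Omega|),$$
then $\max(D_1,D_2)\le(1+o_P(1))\,2m|\Omega|$.
\end{theorem}

The proof is in Appendix \ref{app-fixed}. Thus the whole list of the joint analysis is replicated at about twice its own FDR estimate. When $\omega_1(0)$ is of order $k/m$ and $m|\Omega|$ is of order $qs$, the condition says that the thresholds $\omega_1(0)$ and $\omega_2(0)$ are small compared with $q$, and that $N$ is large compared with $k/(qs)$.

\section{FWER replicability from follow-up with controls}

The Bonferroni $r$-value of $j\in\mathcal R_1$ is $\min(e_j,1)$, with $e_j$ from Section \ref{subsec-comp}.

\begin{theorem}\label{thm-fwer}
In each case of Theorem \ref{thm-valid}, declaring the features with Bonferroni $r$-value at most $\alpha<1$ as replicated in direction $d_j$ controls the directional FWER at level $\alpha$.
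\end{theorem}

The proof is in Appendix \ref{app-valid}. With Design A, $c_2=1/2$, $a_1=1$, and $b_i=1/|\mathcal R_1|$ for $i\le|\mathcal R_1|$, the rule is simple. Feature $j$ is replicated if its follow-up $p$-value is smaller than that of every control, and
$$p'_{1j}\le\frac{\alpha(N+1)}{2m},\qquad p'_{2j}\le\frac{\alpha}{2|\mathcal R_1|}.$$
The follow-up threshold is that of \cite{HBBS15}. The primary threshold there is $2.27\alpha/m$ at $\alpha=0.05$ with the default $l_{00}=0.8$, so $500$ controls raise it by a factor of about $110$. If signals are not much rarer than $1/N$, the weights $a_i$ should be spread over more ranks.

With $N=\lfloor k/2\rfloor$ the primary threshold exceeds $\alpha k/(4m)$. This order cannot be improved, even under independence.

\begin{theorem}\label{thm-fwerlower}
Let a procedure with budget $k$ have $FWER\le\alpha$ in every configuration with independent $p$-values. Suppose that one feature, chosen uniformly, has $H_{1j}=H_{2j}=1$, with $p_{1j}^{(1)}$ uniform on $(0,t)$ and with $p_{2j}^{(1)}$ having any distribution $Q$ that is stochastically at most uniform. Let all other features be null in both studies, and all $p$-values independent. Then this feature is claimed with probability at most $e\alpha k/(mt)$, where $e=\exp(1)$.
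\end{theorem}

The proof is in Appendix \ref{app-fwerlower}.

\appendix

\section{Proof of Theorems \ref{thm-valid} and \ref{thm-fwer}}\label{app-valid}

If at most $k$ numbers are ranked, with the maximum rank for ties, then the $i$th smallest rank is at least $i$. Hence the weights $a$, or $b$, evaluated at these ranks have sum at most one.

For finite $x\ge0$, let $V_i(x)$ be the number of $j\in\mathcal R_1$ with $e_j\le x$ and $H_{ij}\ne d_j$. We show that $V(x)=V_1(x)+V_2(x)$ satisfies
\begin{equation}\label{key}
E\,V(x)\le x .
\end{equation}
Conditioning on the primary study and using (\ref{valid}) gives
$$E\,V_2(x)\le c_2x\,E\sum_{j\in\mathcal R_1}b_{\rho_{1j}}\le c_2x.$$

Consider $V_1$ in Designs A and B. Here $\rho_{2j}$ is defined for all $m$ features, and it is a function of $P_2$ and the controls. If $j$ is counted in $V_1(x)$, then $p'_{2j}<1/2$, so $d_j=\tilde d_j$. Therefore $H_{1j}\ne\tilde d_j$ and $p_{1j}^{(\tilde d_j)}\le(1-c_2)xa_{\rho_{2j}}/M$. Conditioning on $P_2$ and the controls gives
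$$E\,V_1(x)\le\frac{(1-c_2)x}{M}\,E\sum_{j=1}^ma_{\rho_{2j}}.$$
In Design B each of the $M$ blocks contributes at most one to the sum. In Design A let $J_0$ be one more uniform draw. Then $\rho_{2J_0}$ is the rank of the first of the $N+1$ exchangeable variables $\tilde p_{2J_0},\ldots,\tilde p_{2J_N}$, so
$$E\sum_{j=1}^ma_{\rho_{2j}}=m\,E\,a_{\rho_{2J_0}}\le\frac m{N+1}=M.$$
In both designs, $E\,V_1(x)\le(1-c_2)x$.

In Design C, condition on $P_2$, on $\mathcal R_1$, on the directions $d_j$, and on the primary $p$-values outside $\mathcal R_1$. These determine $t=1/M\le1/2$ and the ranks $\rho_{2j}$. By independence, for $j\in\mathcal R_1$ with $d_j=d$, the variable $p'_{1j}$ is distributed as $p_{1j}^{(d)}$ given $p_{1j}^{(d)}<t$. If $H_{1j}\ne d$, convexity shows that $p'_{1j}\le yt$ has conditional probability at most $y$. So $E\,V_1(x)\le(1-c_2)x\,E\sum_{j\in\mathcal R_1}a_{\rho_{2j}}\le(1-c_2)x$. This proves (\ref{key}).

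Theorem \ref{thm-fwer} follows by taking $x=\alpha$. For Theorem \ref{thm-valid}, put $x_r=qr/h_k$. When $1\le R\le k$, the proportion of false claims is at most
$$\frac{V(x_R)}R\le\sum_{r=1}^{k-1}\frac{V(x_r)}{r(r+1)}+\frac{V(x_k)}k ,$$
because $V$ is non-decreasing and $1/R=\sum_{r=R}^{k-1}1/(r(r+1))+1/k$. By (\ref{key}), the right-hand side has expectation at most $q$.

\section{Proof of Theorem \ref{thm-power}}\label{app-power}

Given the signs, effect sizes and labels, the mixture model is a configuration that satisfies item 3 of Theorem \ref{thm-valid}. So the class in item 1 contains the other three.

\subsection{The lower bounds}

Select the $k_0$ features with the smallest $p'_{1j}$, where $k_0=k-N$, $\lfloor k/n\rfloor$ and $k$ in Designs A, B and C respectively. In Design A, drop those with $p'_{1j}>1/4$, and write $n=N+1$. By Theorem \ref{thm-valid}, each procedure belongs to its class. In all cases $k_0\ge\max(4s,\kappa/2)$. In Designs A and B, also $M\le2m/n$ and $\kappa\le2ns$.

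Put $\eta=\eps^2q/h_k^2\le1/16$. Condition on $j$ being a signal with $(u_j,v_j)=(u,v)$, where
$$u\le\eta\kappa/m,\qquad uv\le\eta s/m,\qquad v\le\eta.$$
Then $d_j=\sigma_j$, and if $j$ is selected, $e_j=2h_k\max(Mu\rho_{2j},\,v\rho_{1j})$. Below, the ranks are defined by the same formulas also when $j$ is not selected.

Let $X$ be the number of other signals, and $Y$ the number of non-signals with $p'_{1l}\le u$. By the inequalities of Chebyshev and Markov, $\Pr(X\ge2s)\le1/s$ and $\Pr(Y\ge k_0/2)\le4mu/k_0\le8\eta$. Outside these events $j$ is selected. Moreover $\rho_{1j}\le1+X+Y$, so
$$E(v\rho_{1j})\le v(1+s+2mu)\le4\eta s.$$
In Designs A and B, each control other than $j$ has $\tilde p_{2l}\le v$ with probability at most $\pi+2v$, and $j$ is its own control at most once in expectation. Hence
$$E(Mu\rho_{2j})\le\frac{2mu}n\,\{2+n(\pi+2v)\}\le14\eta s.$$
In Design C, the number of non-signals with $p'_{1l}<k/(8m)$ is binomial with mean at most $k/4$, so it exceeds $k/2$ with probability at most $4/k\le1/s$. If it does not, and $X<2s$, then $M\le8m/k$. The follow-up $p$-values of the selected non-signals are uniform, so
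$$E\Big(\frac{8m}k\,u\rho_{2j}\Big)\le\frac{8mu}k(1+s+2kv)\le32\eta s.$$

By Markov's inequality, in every design, $j$ is selected and has $e_j\le\eps qs/h_k$ with conditional probability at least $1-C\eps-2/s$. Let $S_0$ be the number of selected signals with $d_j=\sigma_j$ and $e_j\le\eps qs/h_k$. Then $E(S_0)/s\ge\Pi(\kappa,\eta)-C\eps-2/s$. If $S_0\ge\eps s$, these features have $e_j\le qS_0/h_k$, and all are claimed. Thus $S\ge S_0-\eps s$, which proves the lower bounds.

\subsection{A general upper bound, and items 1 and 4}

Fix $L\ge1$ and put $t=L\kappa/m$. Call a signal \emph{strong} if $u_j\le t$ and \emph{weak} otherwise. Call it \emph{faint} if $u_jv_j>L\pi$. Let $V$ be the number of claims on non-signals. For any random set $\mathcal W$ of weak signals, let $W$ be the number of claims in $\mathcal W$, and $W'$ the number of claims on the remaining weak signals. We first show that
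\begin{equation}\label{general}
\frac{E(S)}s\le\Pi(\kappa,L)+E\left(\frac{V+W}{R\vee1}\right)+\frac{E(W')}s+\frac2L+\frac1{\sqrt s}.
\end{equation}

Let $m_1$ be the number of signals, $F$ the number of claims on faint signals, and $B$ the number of claims on signals that are faint or in $\mathcal W$. Then $E(S)\le s\Pi(\kappa,L)+E(B)+E(W')$. Since $B\le R-V\le m_1$, for $B>0$ we have
$$\frac Bs-\Big|\frac{m_1}s-1\Big|\le\frac B{m_1}\le\frac B{R-V}\le\frac{B+V}R\le\frac{V+W+F}R .$$
Also $E|m_1/s-1|\le s^{-1/2}$. A non-increasing density on $(0,1)$ satisfies $g(u)\le1/u$, so $\pi g_1(u|\xi)g_2(v|\xi)\le1/L$ when $uv>L\pi$. Given all $2m$ $p$-values and the randomization of the procedure, each feature is therefore a faint signal with probability at most $1/(L(1-\pi))\le2/L$. Hence $E(F/(R\vee1))\le2/L$, and (\ref{general}) follows.

For items 1 and 4 take $L=1/\eps$ and $\mathcal W=\emptyset$. Whether $j$ is followed up is determined by $P_1$, the follow-up $p$-values of the other features, and the randomization. Given these, $j$ is a weak signal with probability at most $2\pi/t$. So $E(W')\le2\pi k/t=2\eps s$, and
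\begin{equation}\label{joint}
E(S)/s\le\Pi(k,1/\eps)+q+4\eps+s^{-1/2}.
\end{equation}
This proves items 1 and 4, and also item 2 when $\kappa=k$.

In the remaining cases we show that the weak signals could have been false claims. We mark some non-signals as \emph{decoys}, without using the follow-up $p$-values, and let $A$ be the set of weak signals and decoys. The \emph{altered data} are obtained by replacing $v_j$, for each decoy, with a fresh draw from $g_2(\cdot|\xi_j)$. Given all variables other than the follow-up $p$-values, the altered $v_j$ are independent, and their distributions depend only on $\xi$, the set of strong signals, and $A$. They satisfy (\ref{valid}) with
\begin{equation}\label{H2}
H_{2j}=\sigma_j\ \text{ if $j$ is strong or $j\in A$},\qquad H_{2j}=0\ \text{ otherwise}.
\end{equation}

\subsection{The upper bound in item 2}

Let $\kappa=(N+1)s$, $L=\eps^{-2}$ and $\delta=\eps/(N+1)$, so that $\pi/t=\eps\delta$. Each non-signal with $1/4<u_j<3/4$ becomes a decoy independently with probability $\delta$. Let $\mathcal W$ consist of all weak signals, so $W'=0$.

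Condition on $\xi$, $\sigma$, the set of strong signals, and $A$. The $u_j$ are then independent, with densities $f_j$, and they are independent of the altered follow-up study. For $j\in A$, the density $f_j$ is proportional to
$$\pi g_1(u|\xi_j)\,\I[u>t]+(1-\pi)\delta\,\I[1/4<u<3/4].$$
The first term is at most $\eps\delta$, so $f_j\le2+4\eps$. For a non-signal outside $A$, we have $f_j\le1/(1-\delta/2)\le2$. For a strong signal, $f_j$ is non-increasing.

Put $\theta=1/(2+4\eps)$, and define a distribution for the primary study as follows. With probability $\theta$, draw the $u_j$ independently from the $f_j$. Otherwise draw them independently from $f_j$ for strong $j$, and from $(1-\theta f_j)/(1-\theta)$ for all other $j$. Every feature that is not strong now has an exactly uniform primary $p$-value. Put $H_{1j}=0$ for these features, and $H_{1j}=\sigma_j$ for the strong ones. Together with the altered follow-up study and (\ref{H2}), this is a configuration in which every claim on a feature that is not strong is false.

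Its FDR is at most $q$. Keeping only the branch of probability $\theta$, and averaging over the conditioning variables, shows that $E((V+W)/(R\vee1))\le q/\theta$ when the procedure is run on the altered data.

Now run the procedure on the original and on the altered data with the same randomization. The runs coincide unless the original run follows up a decoy. That run does not use the coins that create decoys, and it follows up at most $N$ features with $1/4<u_j<3/4$. So the runs differ with probability at most $N\delta\le\eps$. On the original data, therefore,
$$E\left(\frac{V+W}{R\vee1}\right)\le\frac q\theta+\eps\le2q+5\eps ,$$
and (\ref{general}) proves item 2.

The configurations just used have independent follow-up $p$-values. The expected fraction of their features that are not null in both studies is at most $\pi+\delta\le2\eps$. The fraction exceeds $1-l_{00}$ with probability at most $2\eps/(1-l_{00})$. The same is true of the mixture model used for (\ref{joint}). Adding this probability to the bounds proves Remark \ref{rem-l00}.

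\subsection{The upper bound in item 3}

Let $\kappa=\sqrt{ks}$ and $\delta=\kappa/k=s/\kappa$. If $\delta>\eps^3$, then $\Pi(k,1/\eps)\le\Pi(\kappa,\eps^{-4})$, and (\ref{joint}) suffices. Otherwise take $L=\eps^{-3}$, so that
$$mt\le k\le\eps^2m,\qquad\pi/t=\eps^3\delta .$$
Let $\mathcal O$ be the set followed up. Each non-signal with $j\notin\mathcal O$ and $u_j>t$ becomes a decoy independently with probability $\delta$. No decoy is followed up, so the procedure behaves identically on the original and the altered data. The difficulty is that $A$ carries information about $\mathcal O$, and hence about the primary $p$-values. We show that it carries too little to matter for most weak signals.

\medskip\noindent\emph{Step 1: conditional distributions.}
Let $\mathcal C$ be the $\sigma$-field generated by $\xi$, $\sigma$, the set of strong signals, and all the directions $d_j$. Given $\mathcal C$, the features are independent, and $\mathcal O$ is a function of $u=(u_1,\ldots,u_m)$. In Steps 1--3, $j$ ranges over the features that are not strong.

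Given $\mathcal C$, the variable $u_j$ lies in a known half of $(0,1)$, where its density is proportional to $1-\pi+\pi g_1(u_j|\xi_j)\I[u_j>t]$. This density is at most $2(1+\eps)$. Given $(\mathcal C,u)$, feature $j$ is a weak signal with probability
$$w_j=\frac{\pi g_1(u_j|\xi_j)\I[u_j>t]}{1-\pi+\pi g_1(u_j|\xi_j)\I[u_j>t]}\le\bar w:=2\eps^3\delta ,$$
and $E(w_j|\mathcal C)\le4\pi$. Put $A_j=\I[j\in A]$. Given $(\mathcal C,u)$, the pairs $(\I[j\text{ is weak}],A_j)$ are independent, and $A_j=1$ with probability
$$\zeta_j=w_j+(1-w_j)\,\delta\,\I[j\notin\mathcal O,\ u_j>t].$$

\medskip\noindent\emph{Step 2: the information in $A$.}
Let $\mathcal F_j$ be generated by $\mathcal C$ and $(A_l)_{l\ne j}$. Let $\nu_j$ and $\nu_j^0$ be the distributions of $u_j$ given $\mathcal F_j$ and given $\mathcal C$, and let $\Delta_j$ be the Kullback--Leibler divergence of $\nu_j$ from $\nu_j^0$. Write $I_{\mathcal C}$ for mutual information under the conditional distribution given $\mathcal C$. Then
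$$\sum_jE(\Delta_j|\mathcal C)\le\sum_jI_{\mathcal C}(u_j;A)\le I_{\mathcal C}(u;A)\le E\Big(\sum_j\frac{(\zeta_j-\delta)^2}{\delta(1-\delta)}\,\Big|\,\mathcal C\Big).$$
The second inequality follows from the chain rule and the independence of the $u_j$. For the third, mutual information is at most the mean divergence of the distribution of $A$ given $u$ from any fixed distribution \cite{CT06}. We take independent Bernoulli$(\delta)$ variables, and bound each divergence by the $\chi^2$ divergence.

If $j\in\mathcal O$ or $u_j\le t$, then $0\le\zeta_j\le\delta$, and the summand is at most $2\delta$. The expected number of such $j$ is at most $k+mt\le2k$. Every other summand equals $(1-\delta)w_j^2/\delta\le w_j$, and $E\sum_jw_j\le s$. Hence
\begin{equation}\label{info}
E\sum_j\Delta_j\le4\delta k+s\le5\kappa .
\end{equation}

\medskip\noindent\emph{Step 3: few weak signals are affected.}
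The variational formula for the divergence gives $\lambda\int\phi\,d\nu_j\le\Delta_j+\log\int e^{\lambda\phi}d\nu_j^0$. For $0\le\phi\le1$ and $0<\lambda\le1$, this implies
\begin{equation}\label{DV}
\lambda\int\phi\,d\nu_j\le\Delta_j+\lambda(1+\lambda)\int\phi\,d\nu_j^0 .
\end{equation}
Call $j$ \emph{exposed} if one of the following $\mathcal F_j$-measurable events occurs:
\begin{enumerate}
\item[(i)] $\Pr(j\in\mathcal O\text{ or }u_j\le t\mid\mathcal F_j)>\eps$;
\item[(ii)] $\nu_j([0,z])>2(1+4\eps)z$ for some $z\ge t$.
\end{enumerate}
By Markov's inequality, the expected number of $j$ satisfying (i) is at most $2k/\eps\le2\eps m$. In case (ii), inequality (\ref{DV}) with $\phi=\I[u_j\le z]$ and $\lambda=\eps$ gives
$$\Delta_j\ge2\eps z\{1+4\eps-(1+\eps)^2\}\ge\eps^2t.$$
By (\ref{info}), the expected number of such $j$ is at most $5\kappa/(\eps^2t)=5\eps m$.

Next, (\ref{DV}) with $\phi=w_j/\bar w$ and $\lambda=1$ gives $E(w_j|\mathcal F_j)\le\bar w\Delta_j+8\pi$. By the conditional independence in Step 1, $E(w_j|\mathcal F_j)$ is the probability that $j$ is weak given $\mathcal F_j$. The expected number of exposed weak signals is therefore at most
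$$5\kappa\bar w+8\pi\cdot7\eps m=10\eps^3s+56\eps s.$$
Let $\mathcal W$ be the set of weak signals that are not exposed. Then $E(W')\le C\eps s$.

\medskip\noindent\emph{Step 4: the configuration.}
Let $A'$ be the set of unexposed members of $A$. It is determined by $(\mathcal C,A)$. For $j\in A'$, Bayes' formula gives, for all $z\ge0$,
\begin{equation}\label{dom}
\Pr(u_j\le z\mid\mathcal C,A)=\frac{E(\zeta_j\I[u_j\le z]\mid\mathcal F_j)}{E(\zeta_j\mid\mathcal F_j)}\le\frac z\theta,\qquad\theta=\frac{1-\eps}{2(1+\eps)(1+4\eps)}.
\end{equation}
Indeed, the denominator is at least $(1-\eps)\delta$ because (i) fails. The numerator vanishes for $z\le t$. For $z>t$ it is at most $2(1+\eps)(1+4\eps)\delta z$, because $\zeta_j\le(1+\eps)\delta$ and (ii) fails.

Fix $(\mathcal C,A)$. Put $H_{1j}=-\sigma_j$ for $j\in A'$, and $H_{1j}=d_j$ for all other features, including the strong ones. With probability $\theta$, draw $P_1$ from its conditional distribution given $(\mathcal C,A)$. Otherwise set $p_{1j}^{(-H_{1j})}=1$ for every $j$. Then (\ref{valid}) holds for $j\in A'$ by (\ref{dom}). It holds for the other features because their $p$-value in direction $-d_j$ is always at least $1/2$, and is below one with probability at most $\theta\le1/2$.

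Together with the altered follow-up study and (\ref{H2}), this is a configuration. In it, a claim on a followed-up non-signal is false since $H_{2j}=0$. A claim on a member of $\mathcal W$ is false since $H_{1j}=-H_{2j}$. Keeping the branch of probability $\theta$ and averaging over $(\mathcal C,A)$ gives
$$E\left(\frac{V+W}{R\vee1}\right)\le\frac q\theta\le2q+C\eps .$$
Now (\ref{general}) proves item 3.

\section{Proof of Corollary \ref{cor}}\label{app-cor}

Apply Theorem \ref{thm-power} with $\eps=\max(\sqrt{k/m},1/\log m)\to0$. Both slack factors satisfy $|\log\lambda|=o(\sqrt{\log m})$, so it suffices to show that $\Pi(\kappa,\lambda)=\Psi(\kappa)+o(1)$ for such $\lambda$.

For a signal, write $u=1-\Phi(X_1)$ and $v=1-\Phi(X_2)$, where $\Phi$ is the standard normal distribution function. Fix $K$. Uniformly on $\|X-\mu\|\le K$,
$$-2\log u=X_1^2+O(\log\log m),\qquad-2\log v=X_2^2+O(\log\log m),$$
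and both $X_i$ are positive and of order $\sqrt{\log m}$. Hence $v\le\lambda$ for large $m$, and the other two conditions in $\Pi$ take the form
$$X_1\ge\sqrt{2\log(m/\kappa)}+o(1),\qquad\|X\|\ge\sqrt{2\log(m/s)}+o(1).$$
Also $\|X\|=\langle\mu,X\rangle/\|\mu\|+o(1)$. Since $X_1$ and $\langle\mu,X\rangle/\|\mu\|$ are normal with unit variance, the $o(1)$ terms change the probability by $o(1)$. Letting $K\to\infty$ completes the proof.

\section{Proof of Theorem \ref{thm-fixed}}\label{app-fixed}

The first part follows the argument for the e-BH procedure \cite{WR22}. Let $V_i$ be the number of $j\in\mathcal J$ with $H_{ij}\ne d_j$. With $0/0=0$, the proportion of false claims is at most $(q/2)(V_1/D_1+V_2/D_2)$. Given the primary study, $V_2$ has mean at most $D_2$, so $E(V_2/D_2)\le1$.

Put $y_j=\omega_1(\tilde p_{2j})$ and $Y=\sum_{j=1}^my_j$. A feature counted in $V_1$ has $H_{1j}\ne\tilde d_j$ and $p_{1j}^{(\tilde d_j)}\le y_j$. So $V_1$ has mean at most $Y$ given $P_2$ and the controls. For one more uniform draw $J_0$, exchangeability and $y_{J_0}\le\omega_1(0)$ give
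$$E\Big(\frac{V_1}{D_1}\Big)\le E\Big(\frac{my_{J_0}}{D_1}\Big)\le(N+1)\,E\Big(\frac{y_{J_0}}{\sum_{l=0}^Ny_{J_l}}\Big)\le1 .$$
Hence $FDR\le q$.

In the mixture model a non-signal has $E(y_j)=2|\Omega|$. Thus $E(Y)\le2m|\Omega|+s\omega_1(0)$ and $\mathrm{Var}(Y)\le\omega_1(0)E(Y)$. Given the data, $D_1$ has mean at most $Y+m\omega_1(0)/(N+1)$ and variance at most $m\omega_1(0)Y/(N+1)$. Chebyshev's inequality, applied twice, gives the bound on $D_1$. Finally $D_2\le\sum_{j=1}^m\omega_2(p'_{1j})$, and this sum is bounded in the same way as $Y$.

\section{Proof of Theorem \ref{thm-fwerlower}}\label{app-fwerlower}

Let $\beta_j$ be the probability that $j$ is claimed when it is the chosen feature. Draw independent uniform primary $p$-values. For each feature $l$, draw independently a uniform variable $y_l$, a variable $y_l^*$ from $Q$, and a mark that is present with probability $1/k$. Put $p_{2l}^{(1)}=y_l^*$ if $l$ is marked, and $p_{2l}^{(1)}=y_l$ otherwise. Given the marks, this is a configuration with independent $p$-values and $H_{1l}=0$ for all $l$. So the procedure makes a claim with probability at most $\alpha$.

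Let run $j$ be the run of the procedure on the same primary data and randomization, with follow-up values $y_j^*$ and $y_l$, $l\ne j$. Let $E_j$ be the event that $p_{1j}^{(1)}<t$, run $j$ claims $j$, and $j$ is the only marked feature followed up in run $j$. Run $j$ does not depend on the marks, so
$$\Pr(E_j)\ge t\beta_j\,\frac1k\Big(1-\frac1k\Big)^{k-1}\ge\frac{t\beta_j}{ek}.$$
On $E_j$ the actual run coincides with run $j$. It makes a claim, and the only marked feature that it follows up is $j$. The events $E_j$ are therefore disjoint, and $\alpha\ge t\sum_j\beta_j/(ek)$. Dividing by $m$ gives the result.

\end{document}
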